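# On the Cost of Testing Fair Representations for Polynomial Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a representation is fair for all classifiers in a class of VC-dimension $d$ can be tested with $O((d+\log(1/\delta))/\alpha^2)$ samples per group. Lechner, Ben-David, and Urner proved this bound and left open a polynomial gap to the lower bound. We give a finer upper bound in terms of the dual covering numbers of the class. We then close the gap, up to logarithmic factors, for polynomial decision boundaries, one of the examples that motivated their question. For every degree and every number $p\ge2$ of features, the sample complexity at constant confidence is
$$\tilde\Theta\left(\frac d\alpha+\Big(\frac d{\alpha^2}\Big)^{\frac{2p}{2p+1}}+\frac{d^{1-1/p}}{\alpha^2}\right).$$
We also determine the dependence on $\delta$. The results hold for both demographic parity and equalized odds.

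## 1 Introduction

A fair representation (Zemel et al. 2013) is meant to let its users train classifiers without attending to fairness themselves. No useful representation achieves this for all tasks (Lechner and Ben-David 2022), so a representation has to be tested on the task for which it will be used.

Lechner, Ben-David, and Urner (2026) showed that such a test exists once the downstream classifiers are restricted to a class of finite VC-dimension $d$. By their Theorem 23, $O((d+\log(1/\delta))/\alpha^2)$ samples per group distinguish perfect fairness from unfairness $\alpha$. Their lower bound, inherited from finite domains, has order $d^{2/3}/\alpha^{4/3}+\sqrt d/\alpha^2$ for constant $\delta$. They leave the gap open. It matters because the upper bound is also the cost of agnostic learning, so the gap decides whether checking a representation is any cheaper than training over it.

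In this work, we improve the upper bound by taking a second parameter of the class into account. We show that the new bound is nearly optimal for polynomial classifiers. For polynomials in $p\ge 2$ features, the $d$ in the upper bound has to be replaced by $\eta d$, where
$$\eta=\min\left\{1,\ \max\left\{\alpha,\ \Big(\frac{\alpha^2\log(1/\delta)}{d}\Big)^{\frac1{2p+1}},\ \Big(\frac{\log(1/\delta)}d\Big)^{\frac1p}\right\}\right\}.\tag{1}$$
In general, neither of the earlier bounds is tight. For two features, $\alpha=d^{-1/2}$ and constant $\delta$, they give $d^{3/2}$ and $d^2$, while the answer is $\tilde\Theta(d^{8/5})$.

### 1.1 Outline

After fixing definitions, we state the rates in Section 3. Section 4 develops the test. Its main step learns to round the feature space to finitely many points in a way that nearly preserves a classifier unknown to the tester. The number of these points may be far larger than the sample.

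Section 5 proves the lower bounds. The main construction places small group disparities along many random quadratic surfaces, such that the disparities at distinct points are uncorrelated.

### 1.2 Related Work

The VC upper bound rests on the uniform convergence argument of Kifer, Ben-David, and Gehrke (2004). For unrestricted classifiers on a finite domain, the problem is closeness testing, whose optimal rates are known (Chan et al. 2014; Diakonikolas et al. 2021). Bun, Desai, and Ferreira Pinto (2026) study identity testing against general classes. They obtain bounds in terms of Rademacher complexity that are quadratically far apart, and give classes that nearly attain either end.

Polynomials in one feature define unions of intervals, for which the rate is $\Theta(d^{4/5}/\alpha^{6/5}+\sqrt d/\alpha^2)$ (Diakonikolas, Kane, and Nikishkin 2015). Diakonikolas, Kane, and Liu (2024) treat unions of axis-parallel boxes. For linear classifiers, a lower bound of order $d/\alpha^2$ follows from covariance testing (Cai and Ma 2013). We are not aware of an earlier improvement on the VC bounds for two or more features and growing degree.

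Our rounding procedure combines the reweighting method of Chazelle and Welzl (1989) with an online-to-batch conversion (Littlestone 1989). On the resulting partitions we use the statistic of Diakonikolas et al. (2021), analyzed by characteristic functions as in Canonne and Sun (2022). Two of our lower bounds use the second moment method (Ingster and Suslina 2003). Masking collisions by heavy points is standard in closeness testing (Batu et al. 2013; Diakonikolas and Kane 2016). The moment-matching function in Section 5.2 follows Diakonikolas, Kane, and Zarifis (2020).

## 2 Setup

The domain $\mathcal X$ is divided into groups $\mathcal A$ and $\mathcal B$. A representation is a map $\rho:\mathcal X\to\mathcal Z$. Its users may apply the classifiers $h\circ\rho$ with $h$ in a class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$. We make the usual measurability assumptions.

Throughout, $0<\alpha\le1/4$, $0<\delta\le1/3$ and $\Lambda=\ln(1/\delta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

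**Fairness** The demographic parity (DP) unfairness of a classifier is the absolute difference between its acceptance rates on the two groups. Its equalized odds (EO) unfairness is the same difference conditioned on the label, averaged over the two labels. A DP test receives $m$ samples from each group. An EO test receives $m$ samples from each combination of group and label.

Both tasks reduce to a two-sample problem. For distributions $P,Q$ on $\mathcal Z$, write $P(h)=\mathbb E_P h$ and
$$\mu_{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}|P(h)-Q(h)|.$$

**Definition 1.** Let $m_{\mathcal H}(\alpha,\delta)$ be the least $m$ for which some test, given $m$ samples from each of $P$ and $Q$, accepts if $\mu_{\mathcal H}(P,Q)=0$ and rejects if $\mu_{\mathcal H}(P,Q)\ge\alpha$, in each case with probability at least $1-\delta$. The test may be randomized and may depend on $\alpha$ and $\delta$.

**Observation 1.** *For every representation, $m_{\mathcal H}(\alpha,\delta/2)$ samples suffice to test DP or EO fairness. If $\mathcal X=\mathcal Z\times\{\mathcal A,\mathcal B\}$ and $\rho$ deletes the group attribute, then both tasks require at least $m_{\mathcal H}(\alpha,\delta)/2$ samples.*

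*Proof.* For DP, apply the two-sample test to the represented samples. For EO, apply it once per label, since EO unfairness $\alpha$ forces a difference of at least $\alpha$ for one of the labels. Conversely, give the groups the feature distributions $P$ and $Q$, and let the label be an independent fair coin. Then both kinds of unfairness of $h\circ\rho$ equal $|P(h)-Q(h)|$. $\square$

For a class of VC-dimension $d$ that contains a non-constant classifier,
$$c\Lambda/\alpha^2\le m_{\mathcal H}(\alpha,\delta)\le C(d+\Lambda)/\alpha^2.\tag{2}$$
The left side is the cost of detecting the bias of a coin. The right side is Theorem 23 of Lechner, Ben-David, and Urner (2026).

**Definition 2.** A class is *determining* if $\mu_{\mathcal H}(P,Q)=0$ implies $P=Q$.

By the Cramér–Wold theorem, every class on $\mathbb R^p$ that contains all halfspaces is determining.

**Definition 3.** A finitely supported distribution $\pi$ on $\mathcal H$ defines the pseudometric $\pi\{h:h(z)\ne h(z')\}$ on $\mathcal Z$. The *dual covering number* $N(t)$ is the least $N$ such that, for every such $\pi$, the space $\mathcal Z$ is covered by $N$ closed balls of radius $t$. In particular, $N(1)=1$.

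## 3 The Rates for Polynomial Classifiers

Let $\mathcal H_{p,q}$ consist of the classifiers $\mathbf 1[F(z)>0]$, where $F$ is a real polynomial of degree at most $q$ on $\mathbb R^p$. Its VC-dimension is $d=\binom{p+q}p$. We write $m_{p,q}$ for $m_{\mathcal H_{p,q}}$.

**Theorem 2.** *For all $p\ge2$ and $q\ge1$, with $\eta$ as in (1),*
$$\frac{c}{\log^Cd}\cdot\frac{\eta d+\Lambda}{\alpha^2}\ \le\ m_{p,q}(\alpha,\delta)\ \le\ C\log^C\!\Big(\frac d\alpha\Big)\cdot\frac{\eta d+\Lambda}{\alpha^2}.$$
*Moreover, if either $q$ or $\alpha$ is held fixed, then $m_{p,q}(\alpha,\delta)=\Theta((d+\Lambda)/\alpha^2)$, with constants depending only on the fixed parameter.*

The constants in the display do not depend on $p$ or $q$. For constant $\delta$, there are three regimes.

| Range of $\alpha$ | Sample complexity, up to logarithms |
|---|---|
| $\alpha\ge d^{-1/(2p-1)}$ | $d/\alpha$ |
| $d^{-(p+1)/(2p)}\le\alpha\le d^{-1/(2p-1)}$ | $(d/\alpha^2)^{2p/(2p+1)}$ |
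| $\alpha\le d^{-(p+1)/(2p)}$ | $d^{1-1/p}/\alpha^2$ |

The next two sections prove the theorem.

## 4 Testing with Fewer Samples than Uniform Convergence

In this section, $\bar P=(P+Q)/2$ and $\sigma=(P-Q)/2$. Note that $|\sigma|\le\bar P$ as measures.

### 4.1 Rounding the Feature Space

We start with the rounding procedure. Its sample size does not depend on the number $N(t)$ of points to which it rounds.

**Lemma 3.** *Let $\mathcal H_0\subseteq\mathcal H$ have at most $2^b$ members, let $0<t\le1$, and let $u\ge1$ be an integer. From $T=\lceil(b+u)/t\rceil$ samples of a distribution $\nu$, one can construct $u$ maps $\varphi:\mathcal Z\to\mathcal Z$, each taking at most $N(t)$ values, with the following property. For each fixed $h\in\mathcal H_0$, with probability at least $1-2e^{-u}$, one of the maps satisfies $\nu\{h\circ\varphi\ne h\}\le15t$.*

*Proof.* Give every member of $\mathcal H_0$ weight one. In round $i$, let $\pi_i$ be the normalized weights. Let $\varphi_i$ send each point to a nearest center in a cover of radius $t$ for $\pi_i$ with at most $N(t)$ centers. Then draw $z_i\sim\nu$ and double the weight of every $h$ with $h(\varphi_i(z_i))\ne h(z_i)$.

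Whatever $z_i$ is, the total weight grows by a factor of at most $1+t$. Fix $h$, and let $M_i$ indicate that its weight is doubled in round $i$. Then $2^{\sum M_i}\le2^b(1+t)^T$, so $\sum M_i\le b+1.5tT$.

The conditional expectation of $M_i$ given the past is $e_i=\nu\{h\circ\varphi_i\neq h\}$. Since $\mathbb E[e^{-M_i}\mid\text{past}]\le e^{-e_i/2}$, we have $\mathbb E\exp(\sum_i(e_i/2-M_i))\le1$. Thus, with probability at least $1-e^{-u}$,
$$\sum_ie_i\le2(b+u+1.5tT)\le5tT.$$
In that case, at least two thirds of the rounds have $e_i\le15t$. Output the maps of $u$ independent, uniformly chosen rounds. $\square$

The fibers of a rounding map partition $\mathcal Z$. We will need to detect a disparity carried by a small fraction of the cells.

**Lemma 4.** *Fix a finite partition of $\mathcal Z$ and numbers $N,\theta>0$, $0<\beta\le1$ and $u\ge1$. There is a test with error at most $e^{-u}$ and sample size*
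$$O\left(\Big(\frac{\theta N}{\beta^2}\Big)^{2/3}u^{1/3}+\frac{\theta\sqrt{Nu}+u}{\beta^2}\right)$$
*that accepts if $P=Q$, and rejects if some family $\mathcal S$ of at most $\theta N$ cells has total $\bar P$-mass at most $\theta$ and satisfies $\sum_{S\in\mathcal S}|\sigma(S)|\ge\beta$.*

*Proof.* Draw two samples from $P$ and two from $Q$, of independent $\mathrm{Poi}(n)$ sizes. Let $A_S,A_S'$ and $B_S,B'_S$ be their counts in the cell $S$. Put
$$T=\sum_S\big(|A_S-B_S|+|A'_S-B'_S|-|A_S-A'_S|-|B_S-B_S'|\big).$$
For integers $r$, we have $|r|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos rt}{1-\cos t}\,dt$. With $a=nP(S)$ and $a'=nQ(S)$, the term for $S$ therefore has expectation
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|e^{a(e^{it}-1)}-e^{a'(e^{it}-1)}|^2}{1-\cos t}\,dt.$$
This is nonnegative, and it is zero if $a=a'$. Let $\Delta=|a-a'|$. For $|t|\le\frac12\min\{1,1/\Delta,1/\sqrt{a+a'}\}$, the integrand is at least $c\Delta^2$. So the expectation is at least $c\min\{\Delta,\Delta^2,\Delta^2/\sqrt{a+a'}\}$.

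Split $\mathcal S$ into three parts according to which term attains this minimum. One part has $\sum|\sigma(S)|\ge\beta/3$. Cauchy–Schwarz and the bound $\sum_{\mathcal S}\sqrt{\bar P(S)}\le\theta\sqrt N$ give
$$\mathbb ET\ge c\min\left\{n\beta,\ \frac{n^2\beta^2}{\theta N},\ \frac{n^{3/2}\beta^2}{\theta\sqrt N}\right\}.\tag{3}$$

Adding or deleting a point changes $T$ by at most 2. For $n\ge u$, the four sample sizes are within $C\sqrt{nu}$ of $n$ with probability at least $1-e^{-u}/2$, and otherwise we stop. Given such sizes, the conditional mean of $T$ is within $C\sqrt{nu}$ of $\mathbb ET$. By McDiarmid's inequality, $|T-\mathbb ET|\le C\sqrt{nu}$ with overall probability at least $1-e^{-u}$.

If $n$ is a large enough multiple of the stated bound, then (3) exceeds twice this deviation. Thresholding $T$ gives the test. $\square$

### 4.2 A Test for General Classes

We now decompose an unfair classifier into successive roundings and a remainder. Uniform convergence is needed only for the remainder, whose support has small probability.

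**Theorem 5.** *Let $\mathcal H$ be a determining class of VC-dimension $d\ge1$. For every $\tau\in[\alpha,1]$,*
$$m_{\mathcal H}(\alpha,\delta)\le C\log^C\!\Big(\frac1\alpha\Big)\left[\frac{\tau d+\Lambda}{\alpha^2}+\sup_{\tau\le t\le1}\left\{\Big(\frac{tN(t)}{\alpha^2}\Big)^{2/3}\Lambda^{1/3}+\frac{t\sqrt{N(t)\Lambda}}{\alpha^2}\right\}\right].$$
*For a class that is not determining, the same number of samples distinguishes $P=Q$ from $\mu_{\mathcal H}(P,Q)\ge\alpha$.*

*Proof.* It suffices to prove the last statement for every class. Put $\ell=\ln(1/\alpha)$. Each step below uses fresh samples.

*Step 1: a finite subclass.* Draw $C(d\ell+\Lambda)/\alpha$ points from $\bar P$. Let $\mathcal H_0$ contain one classifier for each labeling that $\mathcal H$ realizes on them. By Sauer's lemma, $|\mathcal H_0|\le2^b$ with $b=O(d\ell+\Lambda)$.

Under the alternative, some $h\in\mathcal H$ has $|\sigma(h)|\ge0.45\alpha$. With probability at least $1-\delta/10$, every classifier that agrees with $h$ on the sample differs from it on $\bar P$-mass at most $\alpha/5$ (Blumer et al. 1989). On this event, fix $h_0\in\mathcal H_0$ with $|\sigma(h_0)|\ge\alpha/4$.

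*Step 2: nested roundings.* Let $t_j=2^{-j}$, $J=\lfloor\log_2(1/\tau)\rfloor$ and $u=\lceil\Lambda+\ln(20(J+1))\rceil$. Apply Lemma 3 to $\bar P$ with radius $t_J$. Its outputs are the maps $\psi_J$ of level $J$.

Proceed downward through $j=J,\dots,1$. For each map $\psi_j$ of level $j$, let $\nu$ be the equal mixture of two distributions: the image of $\bar P$ under $\psi_j$, and the uniform distribution on the range of $\psi_j$. Apply Lemma 3 to $\nu$ with radius $t_{j-1}$. Each output $\varphi$ gives a map $\psi_{j-1}=\varphi\circ\psi_j$ of level $j-1$.

One fresh sample from $\bar P$ serves all maps of a level, so this step uses $O((b+u)/\tau)$ samples. There are at most $(J+1)u^{J+1}$ maps. Those of level $j$ take at most $N(t_j)$ values.

Apply the guarantee of Lemma 3 to $h_0$, one level at a time. With probability at least $1-\delta/10$, there is a chain $\psi_J,\dots,\psi_0$ such that

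- $h_0-h_0\circ\psi_J$ is nonzero on $\bar P$-mass at most $30\tau$;
- for $j\geq1$, the function $h_0\circ\psi_j-h_0\circ\psi_{j-1}$ is nonzero on at most $60t_jN(t_j)$ fibers of $\psi_j$, whose total mass is at most $60t_j$.

The function in the second item is constant on each fiber. Also, $\psi_0$ is constant, so $\sigma(h_0\circ\psi_0)=0$. By telescoping, either
$$|\sigma(h_0-h_0\circ\psi_J)|\ge\alpha/8,\tag{4}$$
or for some $j\ge1$ the fibers in the second item satisfy $\sum|\sigma(S)|\ge\alpha/(8J)$.

*Step 3: the tests.* We run the following tests on a common fresh sample and reject if any of them rejects. Each is given error at most $e^{-u'}$. Here $u'=O(\ell^2\Lambda)$ is large enough that the errors sum to at most $\delta/2$.

For each map of level $j\ge1$, apply Lemma 4 to its fibers, with $N=N(t_j)$, $\theta=60t_j$ and $\beta=\alpha/(8J)$.

For each map $\psi_J$, use $n=C(b+u')\tau/\alpha^2$ pairs $(z_i,y_i)$. Here $y_i$ is a uniform sign, and $z_i$ is drawn from $P$ if $y_i=1$ and from $Q$ otherwise. Write $r_h=h-h\circ\psi_J$. Reject if some $h\in\mathcal H_0$ has
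$$\sum_ir_h(z_i)^2\le60\tau n\qquad\text{and}\qquad\Big|\sum_iy_ir_h(z_i)\Big|\ge\frac{\alpha n}{16}.$$

If $P=Q$, the signs are independent of the points. Hoeffding's inequality then bounds the rejection probability by $2^{b+1}e^{-c\alpha^2n/\tau}\le e^{-u'}$. If (4) holds, then $y_ir_{h_0}(z_i)$ has mean at least $\alpha/8$ in absolute value and second moment at most $30\tau$. Since $\tau\ge\alpha$, Bernstein's inequality shows that $h_0$ meets both conditions with probability at least $1-e^{-u'}$.

The total error is at most $\delta$. Adding the sample sizes and using $1/\tau\le1/\alpha\le\tau/\alpha^2$ gives the bound. $\square$

### 4.3 Application to Polynomial Classifiers

The dual covering numbers of polynomials are bounded by the sampling argument of Dudley (1978).

**Claim 6.** *For $\mathcal H_{p,q}$, we have $N(t)\le\big(C(q/t)\log(2q/t)\big)^p$.*

*Proof.* A maximal set of points at pairwise distance more than $t$ is a cover. Consider any $N$ points with such distances, and draw $r=p+\lceil2\ln N/t\rceil$ classifiers from $\pi$. With positive probability, they separate every pair. After subtracting a small constant, their polynomials are nonzero on the $N$ points and label them as before.

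By Warren (1968), $r\ge p$ polynomials of degree at most $q$ on $\mathbb R^p$ realize at most $(4eqr/p)^p$ sign vectors in $\{\pm1\}^r$. Hence $x=N^{1/p}$ satisfies $x\le8e(q/t)(1+\ln x)$, which gives the claim. $\square$

**Corollary 7.** *The upper bound in Theorem 2 holds.*

*Proof.* If $p>q$, then $d\le4^p$ and $\eta\ge1/4$, so (2) suffices. Otherwise, $p\le\log_2d$. Since $d\ge(q/p)^p$, Claim 6 gives
$$N(t)\le d(A/t)^p\quad\text{for }t\ge\alpha,\qquad\text{where }A=Cp\log(2q/\alpha)=O(\log^2(d/\alpha)).$$
If $A\eta\ge1$, then (2) again suffices. If not, apply Theorem 5 with $\tau=A\eta$, and put $M=\eta d/\alpha^2$. Since $p\ge2$, the supremum in that theorem is at most
$$(AM\eta^{-p})^{2/3}\Lambda^{1/3}+AM\sqrt{\Lambda/(d\eta^p)}.$$
By (1), $\Lambda\eta^{-2p}\le M$ and $\Lambda\le d\eta^p$. So this expression is at most $2AM$. $\square$

## 5 Hardness of Testing for Polynomial Classifiers

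In each construction, we compare a mixture of fair instances with a mixture of unfair ones. A test with error $1/3$ requires the two laws of the sample to have total variation distance at least $1/3$.

### 5.1 Hiding the Decision Boundary

Our first construction puts the groups on opposite sides of an unknown hypersurface, very close to it.

**Claim 8.** *For $p\ge2$ and $q\ge1$, we have $m_{p,q}(\alpha,1/3)\ge(d-1)/(20\alpha)$.*

*Proof.* Write points as $(x,y)\in\mathbb R^{p-1}\times\mathbb R$. Let $U=(-1,1)^{p-1}$ and $F_0=y-x_1^q$. Draw $F$ uniformly from a small open ball $\mathcal F$ around $F_0$ in the space of polynomials of degree at most $q$.

If the ball is small enough, then $\partial_yF>0$ on $U\times[-3,3]$, and $F(x,\cdot)$ has exactly one root $\gamma_F(x)$ in $(-2,2)$. This root is analytic in $(F,x)$.

Fix $r\le d-1$ and consider the map
$$F\mapsto(\gamma_F(x^1),\dots,\gamma_F(x^r)).\tag{5}$$
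Its derivative at $F_0$ sends a polynomial $G$ to $(-G(x^i,(x^i_1)^q))_{i\le r}$. A polynomial of degree at most $q$ that vanishes on the graph $y=x_1^q$ is a constant multiple of $F_0$. The restrictions of these polynomials to the graph therefore form a space of dimension $d-1$. Hence the derivative is surjective for some choice of $x^1,\dots,x^r$.

By analyticity, the derivative in $F$ is surjective almost everywhere on $\mathcal F\times U^r$. So for almost all $(x^1,\dots,x^r)$, the random vector (5) has a density.

Let $P$ and $Q$ both put mass $1-\alpha$ on one distant point. With the remaining probability, draw $x$ uniformly from $U$ and output $(x,\gamma_F(x)+\epsilon)$ under $P$ and $(x,\gamma_F(x)-\epsilon)$ under $Q$. For $\epsilon=0$, we have $P=Q$. For $0<\epsilon<1$, the classifier $\mathbf 1[F>0]$ has unfairness $\alpha$.

Suppose $m\le(d-1)/(20\alpha)$. With probability at least $0.9$, at most $d-1$ of the $2m$ samples differ from the distant point. Condition on which samples these are and on their $x$-coordinates. Then $\epsilon$ only translates the density of their $y$-coordinates. Translation is continuous in $L^1$. By dominated convergence, the distance between the sample laws is at most $0.1+o(1)$ as $\epsilon\to0$. $\square$

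### 5.2 Many Features

When there are many features compared with the degree, uniform convergence is essentially optimal.

**Claim 9.** *If $p\ge(8q)^4$, then $m_{p,q}(\alpha,1/3)\ge cd/(q^2\alpha^2)$.*

*Proof.* Let $j=8q$ and $a=(2j+2)\alpha$. If $a>1$, Claim 8 suffices, so assume $a\le1$.

Split the features as $(z',z'')\in\mathbb R^{p-s}\times\mathbb R^s$, where $s=\lfloor p/(2q)\rfloor$. Choose $k=\binom{p-s+q-1}{q-1}$ points $z'_i$ at which polynomials of degree at most $q-1$ interpolate arbitrary values. A member of $\mathcal H_{p,q}$ can then act as an arbitrary halfspace on each slice $z'=z'_i$. We have
$$d\ge ks\ge\frac12\cdot\frac{dq}{p+q}\cdot\frac p{4q}\ge\frac d{16}.$$

For any $j$ integrable functions on an interval, some $\pm1$-valued function with at most $j$ sign changes is orthogonal to all of them (Hobby and Rice 1965). Hence there is such a function $\omega$ with $\mathbb E[\omega(G)G^i]=0$ for $0\le i<j$, where $G$ is standard normal. It is constant on an interval of Gaussian mass at least $1/(j+1)$. So some threshold $\theta$ satisfies $|\mathbb E[\omega(G)\mathbf 1[G>\theta]]|\ge1/(2j+2)$.

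Under $Q$, choose a uniform slice and a standard Gaussian $z''$. Draw independent uniform unit vectors $v_1,\dots,v_k$, and give $P$ the density $1+a\,\omega(\langle v_i,z''\rangle)$ with respect to $Q$ on slice $i$. Then $\mu_{\mathcal H_{p,q}}(P,Q)\ge\alpha$.

Let $t$ be the inner product of two independent uniform unit vectors $v,v'$. By the Hermite expansion of $\omega$, the correlation of $\omega(\langle v,z''\rangle)$ and $\omega(\langle v',z''\rangle)$ is at most $|t|^j$ in absolute value. With $\lambda=ma^2/k$, the divergence of the mixture of the $P^m$ from $Q^m$ thus satisfies
$$1+\chi^2\le\big(\mathbb Ee^{\lambda|t|^j}\big)^k.$$
The even moments of $t$ are at most those of $G/\sqrt s$. For $\lambda\le s/8$, it follows that
$$\mathbb Ee^{\lambda|t|^j}-1\le\lambda\big(\mathbb Et^{2j}\,\mathbb Ee^{2\lambda t^2}\big)^{1/2}\le2\lambda(2j/s)^{j/2}\le sp^{-2q}.$$
Since $ks\le d\le(p+1)^q$, we get $\chi^2<0.01$. A valid test therefore needs $m>ks/(8a^2)$. $\square$

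### 5.3 Few Features

It remains to obtain the last two terms in (1) when $p$ is at most polylogarithmic in $d$. We first show that one polynomial can act as many unrelated quadratics.

**Lemma 10.** *Let $q\ge2$ and $k=\lfloor d/\binom{p+2}2^2\rfloor$, and let $V\subset\mathbb R^p$ be finite. There are $k$ disjoint scaled translates of $V$ on which $\mathcal H_{p,q}$ realizes every combination of $k$ labelings of $V$ by quadratic classifiers.*

*Proof.* We choose points $z_1,\dots,z_k$ in turn. Since
$$(i-1)\binom{p+2}2<d\Big/\binom{p+2}2\le\binom{p+q-2}p,$$
some nonzero polynomial $F_i$ of degree at most $q-2$ vanishes, with its first and second derivatives, at $z_1,\dots,z_{i-1}$. Choose $z_i$ with $F_i(z_i)\ne0$.

Multiplying $F_i$ by quadratics gives every second-order Taylor expansion at $z_i$, without affecting those at earlier points. So arbitrary second-order expansions at all $k$ points can be interpolated in degree $q$, by a fixed linear map.

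Represent the desired labelings by quadratics $G_i$ that do not vanish on $V$. Interpolate the expansions $\epsilon^2G_i((z-z_i)/\epsilon)$, whose coefficients stay bounded as $\epsilon\to0$. The interpolant takes the value $\epsilon^2G_i(v)+O(\epsilon^3)$ at $z_i+\epsilon v$. There are finitely many labelings, so one small $\epsilon$ works for all of them. $\square$

Next, we construct the disparity within one copy of $V$. Let $L\ge2$ be an integer. Put $D=L^{p-1}$ and $K=C_0p^2L$, where $C_0$ is a large even constant. We use the grid
$$V=\{1,\dots,L\}^{p-1}\times\{-K/2+1,\dots,K/2\},$$
which has $D$ columns of $K$ points each.

**Lemma 11.** *There are a random function $f:V\to[-1,1]$ and a random quadratic labeling $s:V\to\{\pm1\}$ with the following properties.*

1. *The functions $f$ and $-f$ have the same law, $\sum_vf_v^2=D$, and $\mathbb E\sum_vf_vs_v\ge D/60$.*
2. *Let $f'$ be an independent copy of $f$, and put $X=\sum_vf_vf'_v$ and $Y=\sum_v(f_vf'_v)^2$. Then, with $\Gamma=(C\log L)^{p-1}\geq 1$,*
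$$\mathbb EX^2=\mathbb EY=D/K,\qquad\mathbb EX^4\le2\Gamma D^2/K.$$

*Proof.* Write $e(t)=e^{2\pi it}$. Let $j$ range over the $K/2$ elements of $\mathbb Z+\frac12$ in $(K/2,K)$, and put
$$\Psi(t)=\frac2K\sum_j\sin(2\pi jt/K).$$
Then $|\Psi|\le1$ and $\Psi(t+K)=-\Psi(t)$.

Let $b$ be uniform on $[-K,K]$. Independently, let $\xi_i,\zeta_i$ be independent Fejér variables, defined by $\mathbb Ee(t\xi)=\max\{0,1-2|t|\}$. They satisfy $\mathbb P(|\xi|>r)\le C/r$. Set
$$g_0(x)=\sum_{i<p}\Big(\xi_ix_i+\frac{\zeta_ix_i^2}L\Big),\qquad g=b+g_0,$$
$$f_{x,y}=\Psi(y-g(x)),\qquad s_{x,y}=\operatorname{sign}(y-g(x)).$$

Shifting $b$ by $K$ modulo $2K$ shows that the law of $f$ is symmetric. For two frequencies $j,j'$, the integer $j+j'$ lies strictly between $K$ and $2K$, and $|j-j'|<K/2$. Summing over a column therefore gives
$$\sum_y\Psi(y-t)\Psi(y-t')=\frac2K\sum_j\cos\frac{2\pi j(t-t')}K.\tag{6}$$
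Taking $t=t'$ gives $\sum_vf_v^2=D$.

*Correlation with $s$.* The function
$$I(u)=\int_0^u\Psi=\sum_j\frac{1-\cos(2\pi ju/K)}{\pi j}$$
is nonnegative and has period $2K$. With $u=y-g_0(x)$, the average of $f_{x,y}s_{x,y}$ over $b$ equals $I(u+K)/K$ if $|u|\le K$, and zero otherwise.

For large $C_0$, we have $|g_0(x)|\le K/2$ with probability at least $1/2$. Then $|u|\le K$ throughout the column of $x$. Moreover,
$$\Big|\sum_ye(jy/K)\Big|\le\frac1{\sin(\pi/(2K))}\le\frac{3K}4.$$
On this event, the column contributes at least $\frac1K\sum_j\frac{K/4}{\pi j}\ge\frac1{8\pi}$. This proves the first item.

*Second moments.* Averaging over $b$ gives
$$\mathbb E[f_{x,y}f_{x',y'}]=\frac2{K^2}\sum_j\mathbb E\cos\frac{2\pi j(y-y'-g_0(x)+g_0(x'))}K.$$
If $x_i\ne x_i'$ for some $i$, averaging over $\xi_i$ makes every term zero, because $j/K>1/2$. If $x=x'$ and $y\ne y'$, the sum is zero, because the numbers $j$ and $K-j$ together run through all half-integers in $(0,K)$. Hence $\mathbb E[f_vf_{v'}]=\mathbf 1[v=v']/K$, which gives $\mathbb EX^2=\mathbb EY=D/K$.

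*Fourth moment.* By (6), $X=\frac2K\operatorname{Re}\sum_jS_j$, where $S_j=\sum_xe(j(g(x)-g'(x))/K)$. In the expansion of $\mathbb E|\sum_jS_j|^4$, averaging over $b$ leaves only the terms with $j_1+j_2=j_3+j_4$. By Hölder's inequality,
$$\mathbb EX^4\le\frac2K\max_j\mathbb E|S_j|^4.$$

Now $|S_j|$ is a product of $p-1$ independent factors, one per coordinate. By the choice of $\xi_i$ and $\zeta_i$, the fourth moment of a factor is at most the number of quadruples in $\{1,\dots,L\}^4$ with
$$n_1+n_2=n_3+n_4,\qquad|n_1^2+n_2^2-n_3^2-n_4^2|<L.$$
Given the first condition, the second says $2|n_1-n_3||n_1-n_4|<L$. There are $O(L^2\log L)$ such quadruples, so $\mathbb E|S_j|^4\le\Gamma D^2$. $\square$

Since $f$ is uncorrelated at distinct points, a pair of samples is informative only if both fall on the same point. When such collisions are rare, we mask them by adding heavy points with no disparity.

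**Claim 12.** *There is an absolute constant $d_0$ such that the following holds. If $d\ge d_0$, $q\ge2$, $2\le p\le(8\log_2d)^4$ and $\Lambda<d$, then*
$$m_{p,q}(\alpha,\delta)\ge\frac{c\,\eta d}{\alpha^2\log^Cd}.$$

*Proof.* *Parameters.* Use the $k$ copies of $V$ from Lemma 10, with $L=\lceil(\ln d)/\eta\rceil$. We call the copies blocks and their points sites. We have $k\ge d/\log^Cd$, $K\le(\log^Cd)/\eta$ and $\eta\ge d^{-1/2}$. In particular, $K/k\to0$ as $d\to\infty$.

Put $a=1600K\alpha$. If $a>1$, then $\eta\le C\alpha\log^Cd$, and Claim 8 suffices. So assume $a\le1$, which implies $\eta>\alpha$. For a small absolute constant $\lambda>0$, chosen before $d_0$, define
$$w=\frac{\lambda}{a^2D},\qquad n=wkDK=\frac{\lambda k}{1600^2K\alpha^2}.$$
It suffices to show that $m_{p,q}(\alpha,\delta)>n/16$. We will use the bounds
$$\frac{k\min\{1,w\}}{DK}\le\Lambda,\qquad\frac{k\Gamma}{D^2K}\le\Lambda.\tag{7}$$

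To verify them, note that $DK\ge\eta^{-p}$ and, for large $d$, that $D^2K/\Gamma\ge\eta^{-(2p-1)}$. If $\eta^p=\Lambda/d$, both bounds follow from $k\le d$. Otherwise, $\eta^{2p+1}=\alpha^2\Lambda/d$. Then
$$\frac{kw}{DK}=\frac n{(DK)^2}\le\frac{\eta d}{\alpha^2}\,\eta^{2p}=\Lambda,\qquad d\eta^{2p-1}=\frac{\Lambda\alpha^2}{\eta^2}\le\Lambda.$$

*The instances.* Draw $(f,s)$ independently for each block. If $w\le1/2$, make each site heavy independently with probability $w$. If $w>1/2$, no site is heavy. The other sites are light.

Define measures $\tilde P,\tilde Q$ by giving a heavy site mass $1/2$ under both, and a light site $v$ the masses $\frac w2(1+af_v)$ and $\frac w2(1-af_v)$. Let $P,Q$ be their normalizations. The null instance is defined in the same way with $f$ replaced by zero, so that $P=Q$. We observe independent Poisson processes with intensities $\tilde P$ and $\tilde Q$.

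In each block, $\sum_v|f_v|\le D\sqrt K$. Also, $n\ge\lambda kK$ is large. By Chebyshev's inequality, with probability at least $0.97$, both total masses lie in $[n/8,2n]$ and
$$\sum_{v\text{ light}}f_vs_v\ge\frac{kD}{200},\qquad\Big|\sum_{v\text{ light}}f_v\Big|\le\frac{kD}{400}.$$
On this event,
$$P(s)-Q(s)\ge\frac{\tilde P(s)-\tilde Q(s)-|\tilde P(1)-\tilde Q(1)|}{\tilde P(1)}\ge\frac{wakD}{800n}=2\alpha.$$
By Lemma 10, a member of $\mathcal H_{p,q}$ equals $(1+s)/2$ on the sites. Its unfairness is at least $\alpha$.

Suppose a valid test uses $m\le n/16$ samples. Run it on $m$ randomly selected points of each process, and accept if there are too few. It rejects with probability at most $\delta$ under the null mixture, and at least $0.95\cdot\frac23>0.6$ under the alternative mixture.

We show below that the divergence between the two mixtures satisfies $1+\chi^2\le e^{C\lambda^2\Lambda}$. For small $\lambda$, this is at most $\delta^{-0.01}$. Cauchy–Schwarz then bounds the second rejection probability by $\sqrt{\delta(1+\chi^2)}\le\delta^{0.495}<0.6$, a contradiction.

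*Reduction to one block.* Given $f$, the observations at different sites are independent, after averaging over which sites are heavy. Hence $1+\chi^2=\Phi^k$, where $\Phi=\mathbb E_{f,f'}\prod_{v\in V}O_v$. Here $O_v$ is the null expectation of the product of the likelihood ratios for $f_v$ and $f'_v$ at the site $v$. We will use $|X|\le D$ and $0\le Y\le D$.

*Case 1: $w>1/2$.* Here $O_v=\exp(wa^2f_vf'_v)$. By symmetry,
$$\Phi=\mathbb E\cosh(\lambda X/D)\le1+\lambda^2/(DK).$$
By (7), $\Phi^k\le e^{2\lambda^2\Lambda}$.

*Case 2: $w\le1/2$.* The probabilities that a site receives $r$ points and is light, respectively heavy, are
$$l_r=(1-w)e^{-w}\frac{w^r}{r!},\qquad h_r=\frac{w}{e\,r!}.$$
With $z=a^2f_vf'_v$, averaging over the groups of these $r$ points gives
$$O_v=1+\sum_{r\ge1}\frac{l_r^2}{l_r+h_r}\big((1+z)^r-1\big).$$
The coefficient of $z$ is at most $\sum_r rl_r\le w$. For $r\ge2$, we have $l_r^2/h_r\le ew^{2r-1}/r!$ and $0\le(1+z)^r-1-rz\le2^rz^2$. Therefore
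$$O_v=1+t_v+R_v,\qquad t_v=\epsilon f_vf'_v,\qquad0\le R_v\le e^3w(\lambda/D)^2(f_vf'_v)^2,$$
for a deterministic $\epsilon\in[0,\lambda/D]$.

Use $O_v\le(1+t_v)e^{2R_v}$ and $\ln(1+t)\le t-t^2/2+t^3/3$. This gives
$$\prod_vO_v\le\exp(U-\epsilon^2Y/2+W),\qquad U=\sum_v\Big(t_v+\frac{t_v^3}3\Big),\quad W=2e^3w(\lambda/D)^2Y.$$
Replacing $f$ by $-f$ changes the sign of $U$ and preserves $Y$. Since $\cosh U\le e^{U^2/2}$ and $U^2\le\epsilon^2X^2+\epsilon^4DY$, we obtain
$$\Phi\le\mathbb Ee^{T_1+T_2},\qquad T_1=\frac{\epsilon^2}2(X^2-Y),\quad T_2=\epsilon^4DY+W.$$

For small $\lambda$, we have $|T_1|\le1/2$ and $0\le T_2\le1/2$. By Lemma 11, $\mathbb ET_1=0$ and $\mathbb EY^2\le D\,\mathbb EY=D^2/K$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and the fourth moment bound, we conclude that
$$\Phi\le1+2\,\mathbb ET_1^2+3\,\mathbb ET_2\le1+C\left(\frac{\lambda^4\Gamma}{D^2K}+\frac{\lambda^2w}{DK}\right).$$
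By (7), $\Phi^k\le e^{C\lambda^2\Lambda}$, as required. $\square$

### 5.4 Combining the Bounds

*Proof of Theorem 2.* The upper bound is Corollary 7. For the lower bound, (2) supplies the term $\Lambda/\alpha^2$. This also settles the cases where $\Lambda\ge d$ or $d$ is bounded by a constant.

In the remaining cases, we use $\min\{p,q\}\le\log_2d$. If $p\ge(8q)^4$, then $q\le\log_2d$, and Claim 9 gives the bound. Otherwise, $p\le(8\log_2d)^4$, and $q\ge2$ once $d$ is large. So Claim 12 applies.

For fixed $\alpha$, the last statement of the theorem follows from (2) and Claim 8. For fixed $q$, it follows from (2) and Claim 9, since $p<(8q)^4$ bounds $d$ in terms of $q$. $\square$

## 6 Discussion

The cost of testing a representation depends on more than the VC-dimension of the downstream class. For polynomial classifiers, it also depends on the number of features, and Theorem 2 gives this dependence up to logarithmic factors.

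**Testing a representation vs learning over it** Agnostic learning to excess error $\alpha$ takes $\Theta((d+\Lambda)/\alpha^2)$ samples. Lechner, Ben-David, and Urner (2026) suggest that testing a representation saves no data compared with learning. Our results confirm this for polynomials of fixed degree, and also at fixed accuracy. For a fixed number of features, constant confidence and $\alpha=d^{-\gamma}$ with fixed $\gamma>0$, testing is cheaper by a power of $d$.

**Limitations** We have not determined the logarithmic factors in Theorem 2. Our test enumerates a finite subclass of exponential size, so it is not computationally efficient. Finally, Theorem 5 gives a fairness test only for determining classes. For other classes, it may reject groups that differ in ways no permitted classifier can express. Whether the same bound holds for fairness testing in that case is open.

## References

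Batu, T.; Fortnow, L.; Rubinfeld, R.; Smith, W. D.; and White, P. 2013. Testing Closeness of Discrete Distributions. *Journal of the ACM*, 60(1).

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis Dimension. *Journal of the ACM*, 36(4).

Bun, M.; Desai, R.; and Ferreira Pinto Jr., R. 2026. Testing Distributions Against Bounded Distinguishers. arXiv:2607.15645.

Cai, T. T.; and Ma, Z. 2013. Optimal Hypothesis Testing for High Dimensional Covariance Matrices. *Bernoulli*, 19(5B).

Canonne, C. L.; and Sun, Y. 2022. Optimal Closeness Testing of Discrete Distributions Made (Complex) Simple. arXiv preprint.

Chan, S.-O.; Diakonikolas, I.; Valiant, G.; and Valiant, P. 2014. Optimal Algorithms for Testing Closeness of Discrete Distributions. In *SODA*.

Chazelle, B.; and Welzl, E. 1989. Quasi-Optimal Range Searching in Spaces of Finite VC-Dimension. *Discrete & Computational Geometry*, 4.

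Diakonikolas, I.; Gouleakis, T.; Kane, D. M.; Peebles, J.; and Price, E. 2021. Optimal Testing of Discrete Distributions with High Probability. In *STOC*.

Diakonikolas, I.; and Kane, D. M. 2016. A New Approach for Testing Properties of Discrete Distributions. In *FOCS*.

Diakonikolas, I.; Kane, D. M.; and Liu, S. 2024. Testing Closeness of Multivariate Distributions via Ramsey Theory. In *STOC*.

Diakonikolas, I.; Kane, D. M.; and Nikishkin, V. 2015. Optimal Algorithms and Lower Bounds for Testing Closeness of Structured Distributions. In *FOCS*.

Diakonikolas, I.; Kane, D. M.; and Zarifis, N. 2020. Near-Optimal SQ Lower Bounds for Agnostically Learning Halfspaces and ReLUs under Gaussian Marginals. In *NeurIPS*.

Dudley, R. M. 1978. Central Limit Theorems for Empirical Measures. *Annals of Probability*, 6(6).

Hobby, C. R.; and Rice, J. R. 1965. A Moment Problem in $L_1$ Approximation. *Proceedings of the AMS*, 16(4).

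Ingster, Y. I.; and Suslina, I. A. 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kifer, D.; Ben-David, S.; and Gehrke, J. 2004. Detecting Change in Data Streams. In *VLDB*.

Lechner, T.; and Ben-David, S. 2022. Inherent Limitations of Multi-Task Fair Representations. In *CoLLAs*.

Lechner, T.; Ben-David, S.; and Urner, R. 2026. On the Generalizability of Fair Representations.

Littlestone, N. 1989. From On-Line to Batch Learning. In *COLT*.

Warren, H. E. 1968. Lower Bounds for Approximation by Nonlinear Manifolds. *Transactions of the AMS*, 133(1).

Zemel, R. S.; Wu, Y.; Swersky, K.; Pitassi, T.; and Dwork, C. 2013. Learning Fair Representations. In *ICML*.
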